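\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\Sig}{\mathbb{S}}
\newcommand{\rp}{r^{\mathrm{pub}}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Speed of Observational Learning with Competitive Prices Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With public signals, a market that learns the value of an asset does so at a definite exponential speed. We show that this can fail with private signals and competitive quotes, even under the strict monotone likelihood ratio property (MLRP). Take four possible values, the true one being interior. For every level of noise trading there is an open set of strict MLRP signal structures for which, from every full-support prior and with probability one, the market learns exponentially fast but the exponent has no limit. The share of past dates at which the asset was underpriced swings forever between almost zero and almost one. When noise traders are rare, the exponent can swing between almost zero and almost the public-signal speed. The cause is that the most plausible wrong value determines who trades, and this value rotates like fictitious play in rock-paper-scissors. For generic strict MLRP structures with finitely many values and signals, the exponent does converge if the true value is the highest or the lowest.
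\end{abstract}

\tableofcontents

\section{Introduction}
A sequential market reveals its traders' signals only through their orders. \citet{xu} compares such a market with one in which the signals are published, and argues that both learn the true value when the signals satisfy MLRP and distinguish every pair of states. We ask the quantitative question that this comparison suggests. When both markets learn, what fraction of the public market's speed does the private market achieve?

The answer is that there need not be any such fraction. Measure speed by
\[
r_t=-\frac1t\log\big(1-\mu_t(\omega^*)\big),
\]
where $\mu_t(\omega^*)$ is the public belief in the true value at date $t$. With public signals, $r_t$ converges to a constant $\rp$. With private signals, four states, strict MLRP and few noise traders, almost every path of a single market can fall below $0.01\,\rp$ and rise above $0.99\,\rp$ infinitely often. All traders are Bayesian and know the model. The conclusion holds for every full-support prior and survives small changes in the signal structure.

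The mechanism is as follows. Once the market is nearly sure of the truth, a trader's expected gain comes almost entirely from the most plausible wrong value, which we call the \emph{rival}. The rival is very unlikely, but the spread shrinks in proportion to its probability. So the rival still decides which signals lead to a trade, and hence how fast the order flow refutes each wrong value. The wrong value refuted most slowly becomes the next rival. This feedback can run in a circle, with each round longer than the last by an asymptotically constant factor, so that time averages never settle.

The table summarizes the results. States and signals are finite. The private-signal rows assume two conditions from Section 4: separation, which follows from strict MLRP, and regularity, which is generic.

\begin{center}
\begin{tabular}{p{6.3cm}|p{6.2cm}|l}
Setting & Behavior of $r_t$ & Where\\ \hline
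Public signals & converges to a constant & Section 3\\
Private, four states, cyclic condition & follows an explicit limit cycle & Theorem 1\\
Private, four states, strict MLRP, interior true value & can have no limit, robustly & Theorem 2\\
Private, three states, strict MLRP & can have a random limit & Proposition 2\\
Private, strict MLRP, extreme true value & converges & Proposition 3
\end{tabular}
\end{center}

Section 2 reviews related work and Section 3 sets up the model. Section 4 introduces the conditions, Section 5 gives the main results, and Section 6 treats cases in which the speed exists. Most proofs are in the Appendix.

\section{Literature Review}
The trading model is due to \citet{gm}. \citet{az} and \citet{ps} use it to study herding, and \citet{xu} looks for conditions on the signal structure under which it learns. \citet{chen} studies learning and herding with many states in the model without prices. These papers do not determine a speed, and our proofs do not use their results.

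Exponential convergence of quotes at a relative entropy rate is classical when informed traders follow a fixed rule, so that orders are conditionally i.i.d.; see \citet{eo} and \citet{ohara}. For herding with two states and no prices, \citet{hmt} determine the speed of learning. With several wrong values, the trading rule may keep changing after the belief has all but converged. We know of no earlier result showing that this can destroy the speed, or the law of large numbers for orders.

The closest work in method concerns misspecified learning. \citet{epy} describe action frequencies by a differential inclusion and give examples in which these frequencies fail to converge. Our market is correctly specified and its belief converges to the truth. However, its belief \emph{conditional on the truth being false} is that of a misspecified learner, and this conditional belief governs trade. \citet{kky} find persistent errors in correctly specified models, whereas here the error vanishes exponentially.

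We borrow three ideas. Writing error exponents as time-weighted sums of divergences goes back to \citet{chernoff}. Cycles of fictitious play are due to \citet{shapley}; the limit triangle and the piecewise linear Lyapunov function used below come from the analysis of rock-paper-scissors by \citet{gh}. Drift estimates over blocks of dates are standard for random walks in cones \citep{fmm}. What is new is that competitive quotes generate these dynamics, that they can do so under strict MLRP, and that the random market enters the cycle with probability one.

\section{Model}
\subsection{Basics}
\textbf{Prior Belief:} The value $\omega$ lies in a finite set $\Omega\subset\mathbb R$, and the common prior $\mu_0$ has full support. We fix the true value $\omega^*$ and call the other values \emph{alternatives}. All statements about paths are conditional on $\omega^*$.

\medskip\noindent\textbf{Signal Structure:} One agent arrives at each date $t=0,1,\dots$. With probability $\eta\in(0,1)$ she is a noise agent, who sells, abstains or buys with equal probabilities. Put $\nu=\eta/3$. Otherwise she sees a signal from a finite set $\Sig\subset\mathbb R$, drawn with probabilities $f(s|\omega)>0$. Draws are independent given $\omega$. \emph{Strict MLRP} means that $f(s|\omega')/f(s|\omega)$ is strictly increasing in $s$ whenever $\omega'>\omega$.

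\medskip\noindent\textbf{Decisions and Prices:} At public belief $\mu$, let $p=E_\mu[\omega]$, $v(s)=E_\mu[\omega|s]$ and $\pi(s)=\sum_\omega\mu(\omega)f(s|\omega)$. An informed agent buys if $v(s)>ask$, sells if $v(s)<bid$, and abstains otherwise. The quotes earn zero profit:
\begin{equation}\label{quotes}
\begin{aligned}
\nu(ask-p)&=(1-\eta)\sum_s\pi(s)\,(v(s)-ask)^+,\\
\nu(p-bid)&=(1-\eta)\sum_s\pi(s)\,(bid-v(s))^+.
\end{aligned}
\end{equation}
By monotonicity each equation has a unique solution. The quotes split $\Sig$ into a sell cell, a no-trade cell and a buy cell. We call $(S,N,B)$ the \emph{equilibrium partition}; a cell may be empty. The price $p_t=E_{\mu_t}[\omega]$ equals the last transaction price whenever the previous agent traded.

\subsection{Model Inference}
For an alternative $k$, let
\[
X_k(t)=\log\frac{\mu_t(\omega^*)}{\mu_t(k)},
\]
and let $X_{\min}$ and $X_{\max}$ be the minimum and maximum over alternatives. When $X_{\min}(t)\ge0$, we have $r_t=X_{\min}(t)/t+O(1/t)$.

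\medskip\noindent\textbf{Public Signal Case:} Every informed agent's signal is published. If the distributions $f(\cdot|\omega)$ are distinct, the strong law of large numbers gives
\[
r_t\longrightarrow\rp=(1-\eta)\min_{k\ne\omega^*}\KL\big(f(\cdot|\omega^*)\,\|\,f(\cdot|k)\big)>0,
\]
where $\KL$ is relative entropy.

\medskip\noindent\textbf{Private Signal Case:} Only the history $H_t$ of actions before $t$ is observed. The action with cell $A$ has probability
\[
q_\omega(A)=\nu+(1-\eta)f(A|\omega)
\]
in state $\omega$. Write $q_*=q_{\omega^*}$. That action changes $X_k$ by $\log(q_*(A)/q_k(A))$, which is at most $\Delta=\log(1/\nu)$ in absolute value. The \emph{drift} of a process is its expected increment given $H_t$ and $\omega^*$. The drift of $X_k$ is $\KL(q_*\|q_k)$, computed on the three current cells. From now on signals are private.

The \emph{rival} $J_t$ is the alternative minimizing $X_k(t)$, with ties broken in a fixed way. Let $\sigma_j(t)$ be the share of dates before $t$ at which the rival was $j$. Let $U_t$ be the share at which the price was below $\omega^*$, and $F_t$ the share at which the agent sold.

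\section{Conditions on the Signal Structure}
\subsection{Separation}
\begin{definition}
A signal structure is \emph{separating} if, at every full-support belief, distinct states induce distinct distributions of the action.
\end{definition}

\begin{lemma}\label{sep}
Strict MLRP implies separation. Under separation, almost surely
\[
0<\liminf r_t\le\limsup r_t\le\rp.
\]
\end{lemma}

So every market studied below learns, and does so exponentially fast.

\subsection{Regularity}
Put $m(s)=(1-\eta)f(s|\omega^*)$, so that $q_*(A)=\nu+m(A)$. For $g:\Sig\to\mathbb R$, write $g[A]=\sum_{s\in A}m(s)g(s)$. A \emph{score} is a nonzero $g$ with $g[\Sig]=0$. Its thresholds $a,b>0$ are the solutions of
\begin{equation}\label{limit}
\nu a=\sum_s m(s)(g(s)-a)^+,\qquad \nu b=\sum_s m(s)(-g(s)-b)^+,
\end{equation}
and its partition is $\Pi(g)=(\{g<-b\},\{-b\le g\le a\},\{g>a\})$. Equivalently, $\Pi(g)$ is the unique partition $(S,N,B)$ of this form with
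\begin{equation}\label{ab}
a=g[B]/q_*(B),\qquad b=-g[S]/q_*(S).
\end{equation}
Multiplying $g$ by a positive constant does not change $\Pi(g)$. The score is \emph{regular} if it takes neither of the values $a$ and $-b$.

\begin{definition}
A signal structure is \emph{regular} if, for every alternative $j$,
\[
\psi_j(s)=\operatorname{sgn}(j-\omega^*)\left(\frac{f(s|j)}{f(s|\omega^*)}-1\right)
\]
is a regular score. In that case we put $\Pi_j=\Pi(\psi_j)$ and, for alternatives $j,k$,
\[
D_{jk}=\sum_{A\in\Pi_j}q_*(A)\log\frac{q_*(A)}{q_k(A)}.
\]
\end{definition}

Given $m$, regularity fails only if some $\psi_j$ satisfies one of finitely many nontrivial linear equations, by \eqref{ab}. It therefore holds for almost every structure. Since the thresholds are continuous in $(m,g)$, regularity is an open condition. On the set of regular structures, $\Pi_j$ is locally constant and $D$ is continuous.

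\begin{lemma}\label{pure}
For a regular structure there is $C>0$ with the following property. Suppose that $X_j(t)\ge C$ and that $X_k(t)-X_j(t)\ge C$ for all alternatives $k\ne j$. Then the equilibrium partition at date $t$ is $\Pi_j$, and
\[
\frac12\le\frac{p_t-\omega^*}{(j-\omega^*)e^{-X_j(t)}}\le2.
\]
\end{lemma}

We call such a date \emph{$j$-pure}. A date that is $j$-pure for no $j$ is \emph{impure}. At a $j$-pure date, the drift of $X_k$ is $D_{jk}$.

\subsection{The Cyclic Condition}
If impure dates are rare, then $X_k(t)/t$ is close to $\sum_j\sigma_j(t)D_{jk}$. The rival is then nearly a best reply to the empirical distribution of past rivals, in the symmetric game where $k$ earns $-D_{jk}$ against $j$. The next condition says that this game is an unstable rock-paper-scissors game.

\begin{definition}
A regular structure with four states is \emph{cyclic} if its alternatives can be labelled by the integers modulo $3$ so that, for all $j$,
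\[
\alpha_j:=D_{jj}-D_{j,j+1}>0,\qquad\beta_j:=D_{j,j-1}-D_{jj}>0,
\]
and $\rho:=\beta_0\beta_1\beta_2/(\alpha_0\alpha_1\alpha_2)>1$.
\end{definition}

For a cyclic structure, define $(u_i)_{i\in\mathbb Z}$ by $u_0=1$ and $u_{i+1}=u_i\beta_i/\alpha_{i+1}$. Then $u_{i+3}=\rho u_i$. With $e_i$ the unit vector of alternative $i$ modulo $3$, put
\[
\sigma^i=\frac{u_ie_i+u_{i-1}e_{i-1}+u_{i-2}e_{i-2}}{u_i+u_{i-1}+u_{i-2}}.
\]
This point depends only on $i$ modulo $3$.

\section{Main Results}
We first describe almost every path of a cyclic market. We then show that cyclic markets exist under strict MLRP. In statements about paths, the constants in $O(\cdot)$ may depend on the path.

\subsection{Rotation under the Cyclic Condition}
At impure dates the market may use partitions other than the $\Pi_j$, and $D$ says nothing about these. The first lemma shows that they cannot hold the market near a tie.

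\begin{lemma}\label{ties}
Let the structure be separating and cyclic. Almost surely, $\liminf (X_{\max}(t)-X_{\min}(t))/t>0$, only $O(t^{2/3})$ dates before $t$ are impure, and
\begin{equation}\label{fluid}
X_k(t)-X_k(T)=\sum_{T\le n<t}D_{J_n,k}+O(t^{2/3})\qquad\text{uniformly in }T\le t.
\end{equation}
\end{lemma}

\begin{lemma}\label{epochs}
Let the structure be separating and cyclic. Almost surely there are $W\in(0,\infty)$ and dates $\tau_{i_0}<\tau_{i_0+1}<\cdots$ such that $(\tau_{i+1}-\tau_i)/u_i\to W$. The rival is $i$ modulo $3$ at all but $O(\tau_i^{2/3})$ dates of $[\tau_i,\tau_{i+1})$, and for $\tau_i\le t\le\tau_{i+1}$,
\[
X_{\min}(t)-X_{\min}(\tau_i)=D_{ii}\,(t-\tau_i)+O(\tau_i^{2/3}).
\]
\end{lemma}

Together these lemmas give the limit cycle.

\begin{thm}\label{rotation}
Let $|\Omega|=4$, and let the structure be separating and cyclic. From every full-support prior, the following hold almost surely.
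\begin{enumerate}
\item The set of limit points of $\sigma(t)$ is the boundary of the triangle with vertices $\sigma^0,\sigma^1,\sigma^2$.
\item With $S_j$ the sell cell of $\Pi_j$, and up to terms that tend to zero,
\[
r_t=\sum_j\sigma_j(t)D_{jj},\qquad U_t=\sum_{j\text{ below }\omega^*}\sigma_j(t),\qquad F_t=\sum_j\sigma_j(t)q_*(S_j).
\]
Each of these converges if and only if its three coefficients are equal.
\item Every limit point of $r_t$ is a limit point of $-t^{-1}\log|p_t-\omega^*|$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{epochs} and $u_{i+3}=\rho u_i$,
\[
\tau_{i+1}\sigma(\tau_{i+1})=\frac{W}{1-\rho^{-1}}\,(u_ie_i+u_{i-1}e_{i-1}+u_{i-2}e_{i-2})+o(u_i).
\]
Hence $\sigma(\tau_{i+1})-\sigma^i\to0$. For $\tau_i\le t\le\tau_{i+1}$ we have $t\sigma(t)=\tau_i\sigma(\tau_i)+(t-\tau_i)e_i+o(t)$. So, up to $o(1)$, $\sigma(t)$ traverses the segment from $\sigma^{i-1}$ to $\sigma^i$ in steps of size $O(1/t)$. This proves part 1.

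The $\tau_i$ grow geometrically, so summing the last display of Lemma \ref{epochs} gives the formula for $r_t$. The formulas for $U_t$ and $F_t$ follow from Lemmas \ref{pure} and \ref{ties}, together with the strong law for bounded martingale differences. Since $u_i>u_{i-3}$, the point $\sigma^i$ lies strictly between $\sigma^{i-1}$ and $e_i$. A linear function with the same value at all three vertices therefore has that value at each $e_i$. This proves part 2.

At pure dates, Lemma \ref{pure} gives $-t^{-1}\log|p_t-\omega^*|=r_t+O(1/t)$. Every late date $t$ is within $O(t^{2/3})$ of a pure date, and $r_{t+1}-r_t=O(1/t)$. Part 3 follows.
\end{proof}

The prior and the early orders affect only the phase $W$. The triangle and the growth factor $\rho$ are deterministic.

\subsection{Rotation under Strict MLRP}
The matrix $D$ cannot be chosen freely. The likelihoods of an alternative determine both its column and, through the quotes, its row. MLRP adds sign restrictions (Lemma \ref{order} below). Cyclic structures exist nonetheless.

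\begin{prop}\label{construct}
Let $\Omega=\{L<\omega^*<M<H\}$ and $\eta,\varepsilon\in(0,1)$. There is a nonempty open set of strict MLRP structures on $\Sig=\{1,\dots,5\}$ that are cyclic in the order $L,H,M$ and satisfy
\[
S_L=\{1\},\qquad S_H=\{1,2\},\qquad S_M=\{1,2,3\},
\]
\[
D_{LL}<D_{MM},\qquad\sigma^L_L>1-\varepsilon,\qquad\sigma^M_M>1-\varepsilon.
\]
If $\eta$ is small enough given $\varepsilon$, one can also require $D_{LL}<\varepsilon\rp$ and $D_{MM}>(1-\varepsilon)\rp$.
\end{prop}

The key step is to make the distant value $H$ harder to refute than the nearby value $M$ while $L$ is the rival. At such dates almost all sales come from noise agents, so an abstention is stronger evidence against $M$ and $H$ than a sale is. State $H$ moves a little probability from abstentions to sales, and this brings its order flow closer to the true one.

\begin{thm}\label{main}
Let $|\Omega|=4$, let $\omega^*$ be one of the two middle values, and let $\eta,\varepsilon\in(0,1)$. There is a nonempty open set of five-signal structures satisfying strict MLRP such that, from every full-support prior, almost surely:
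\begin{enumerate}
\item the market learns exponentially fast, but none of $r_t$, $-t^{-1}\log|p_t-\omega^*|$ and $F_t$ converges;
\item $\liminf U_t<\varepsilon$ and $\limsup U_t>1-\varepsilon$.
\end{enumerate}
If $\eta$ is small enough given $\varepsilon$, the set can be chosen so that also
\[
0<\liminf r_t<\varepsilon\,\rp\qquad\text{and}\qquad(1-\varepsilon)\,\rp<\limsup r_t\le\rp.
\]
\end{thm}

\begin{proof}
Reflecting values and signals if necessary, assume that $\omega^*$ is the second lowest value. Apply Proposition \ref{construct} with $\varepsilon/2$, then Lemma \ref{sep} and Theorem \ref{rotation}. The bounds follow by evaluating the formulas of Theorem \ref{rotation} at $\sigma^L$ and $\sigma^M$. For the upper bound on $\liminf r_t$, note that $\sigma^L=(1-\lambda)e_L+\lambda\sigma^M$ for some $\lambda\in(0,1)$, and that the limit point of $r_t$ at $\sigma^M$ is at most $\rp$. The proof of Proposition \ref{construct} makes $\lambda$ as small as we wish. With $\lambda<\varepsilon/2$ we get $\liminf r_t\le D_{LL}+\lambda\rp<\varepsilon\rp$.
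\end{proof}

Thus one path can come close to both bounds of Lemma \ref{sep} infinitely often. The construction uses weak signals, and we make no claim about the size of the effect over realistic horizons. The next example, which the proofs do not use, illustrates a milder rotation with four signals.

\begin{example}
Let $\eta=3/4$. The left table gives $10^5f(s|\omega)$, and the right table gives $10^6D_{jk}$, rounded.
\[
\begin{array}{c|rrrr}
&1&2&3&4\\\hline
L&1320&49154&49017&509\\
\omega^*&1000&49000&49000&1000\\
M&994&48755&48758&1493\\
H&710&48855&48935&1500
\end{array}
\qquad
\begin{array}{c|ccc}
j\backslash k&L&H&M\\\hline
L&4.4425&4.4053&4.4985\\
H&4.8642&4.6993&4.0157\\
M&4.5052&4.6569&4.5275
\end{array}
\]
Strict MLRP holds. Each $\Pi_j$ has buy cell $\{4\}$, and the sell cells are those of Proposition \ref{construct}. The structure is cyclic with $\rho\approx2.1$. The share $U_t$ swings between about $59\%$ and $75\%$, and $F_t$ between about $31\%$ and $35\%$. The speed varies by less than one percent.
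\end{example}

\section{Discussion and Extension}
\subsection{Three States}
With two states, regularity and separation make every late date pure, so the speed exists and is deterministic. With three states it can depend on luck. Call an alternative $j$ \emph{self-confirming} if $D_{jj}<D_{jk}$ for the other alternative $k$.

\begin{prop}\label{three}
Let $|\Omega|=3$, and let the structure be regular and separating, with $D_{jj}\ne D_{jk}$ for $j\ne k$.
\begin{enumerate}
\item If some alternative is self-confirming, then almost surely there is a self-confirming $j$ such that all late dates are $j$-pure and $r_t\to D_{jj}$.
\item If both are self-confirming, each is selected with positive probability, provided $\mu_0(\omega^*)$ is close enough to one given the prior odds between the alternatives.
\item If $\Omega=\{L<\omega^*<H\}$, then for every $\eta$ there is a nonempty open set of strict MLRP structures in which both are self-confirming and $D_{LL}<D_{HH}$.
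\end{enumerate}
\end{prop}

In part 3 the market ends up either permanently underpriced and slow, or permanently overpriced and fast. We have not determined whether the speed exists when neither alternative is self-confirming. So we do not claim that four states is the minimum for nonconvergence.

\subsection{MLRP at an Extreme Value}
MLRP does forbid one kind of succession: a value farther out on the same side cannot gain on the rival.

\begin{lemma}\label{order}
Under strict MLRP and regularity, $D_{jk}>D_{jj}$ whenever $\omega^*<j<k$ or $k<j<\omega^*$.
\end{lemma}

This is why the cycle in Theorem \ref{main} passes from $M$ to $H$ by way of $L$. If all alternatives lie on one side, no such route exists.

\begin{prop}\label{extreme}
Let the structure be regular and satisfy strict MLRP, with any finite number of states. If $\omega^*$ is the lowest or the highest value, then almost surely there is an alternative $j$, possibly random, such that all late dates are $j$-pure and $r_t\to D_{jj}$.
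\end{prop}

\subsection{The Role of Competitive Prices}
Suppose that each $\Pi_j$ were the best of the three partitions for refuting $j$, so that $D_{jj}\ge D_{ij}$ for all $i$. Then $\beta_j>0$ would give $D_{j-1,j-1}\ge D_{j,j-1}>D_{jj}$ for every $j$, which is impossible around a cycle. The cyclic condition therefore depends on the fact that zero-profit quotes need not provide the best test against the current rival.

\section{Conclusion}
Strict MLRP makes the private market learn exponentially fast, as the public market does, but it does not give the private market a speed. Values that the market has all but rejected continue to determine who trades, and they can take turns doing so forever. The belief and the price then converge, while the error exponent, the frequency of sales and the share of underpriced dates do not.

\appendix
\section{Omitted Proofs}
\noindent\textbf{Proof for Lemma \ref{sep}.}
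Under strict MLRP, $v(s)$ is strictly increasing at every full-support belief, and $f(A|\omega)$ is strictly increasing in $\omega$ for every nonempty proper upper set $A$ \citep{milgrom}. If the buy cell were empty, \eqref{quotes} would give $ask=p$ and $v\le p$, so $v$ would be constant. The same applies to the sell cell. So the buy cell is a nonempty proper upper set and the sell cell is a nonempty proper lower set. Separation follows.

Assume separation. There are finitely many partitions, so some $c_0>0$ satisfies $\KL(q_\omega\|q_{\omega'})\ge c_0$ for all $\omega\ne\omega'$ and all equilibrium partitions at full-support beliefs. By the log-sum inequality, the drift of $X_k$ is also at most $(1-\eta)\KL(f(\cdot|\omega^*)\|f(\cdot|k))$. The strong law for bounded martingale differences gives both bounds. \qed

\medskip
We record a consequence of separation. Averaged over actions with the weights $q_j$, the increment of $X_k-X_j$ is $\KL(q_j\|q_k)\ge c_0$. Every action has probability at least $\nu$. Hence:
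\begin{quote}
(E) If $w_k\ge0$ and $\sum_{k\ne j}w_k\ge1$, then at every date $\sum_kw_k(X_k-X_j)$ rises by at least $c_0$ with conditional probability at least $\nu$.
\end{quote}

\noindent\textbf{Proof for Lemma \ref{pure}.}
Put $y_k=e^{-X_k}$ and $\ell_k(s)=f(s|k)/f(s|\omega^*)$. Then
\[
v(s)-\omega^*=\frac{\sum_k(k-\omega^*)y_k\ell_k(s)}{1+\sum_ky_k\ell_k(s)},\qquad
p-\omega^*=\frac{\sum_k(k-\omega^*)y_k}{1+\sum_ky_k}.
\]
Let $y_j\to0$ and $y_k/y_j\to0$ for $k\ne j$. Then $(1-\eta)\pi\to m$, and
\[
\frac{p-\omega^*}{(j-\omega^*)y_j}\to1,\qquad\frac{v(s)-p}{|j-\omega^*|y_j}\to\psi_j(s).
\]
Divide \eqref{quotes} by $|j-\omega^*|y_j$. The resulting equations for the rescaled half-spreads converge to \eqref{limit} with $g=\psi_j$. In each equation, the left side minus the right side has slope at least $\nu$, so the solutions converge too. By regularity the partition is eventually $\Pi_j$. \qed

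\medskip
The remaining proofs use two estimates for random walks.

\begin{lemma}\label{walk}
Let $Z_t$ be adapted, with increments bounded by $d$, and let $c,C>0$. Call date $t$ \emph{good} if $Z$ rises by at least $c$ with conditional probability at least $c$ and, in case $|Z_t|\ge C$, its drift is at least $c$.
\begin{enumerate}
\item There is $K=K(d,c,C)$ with the following property. If it is known at $T$ that all dates in $[T,T')$ are good, then the conditional expected number of them with $|Z_t|<C$ is at most $K$.
\item If almost surely all late dates are good, then $\liminf Z_t/t\ge c$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\min(1/d,c/d^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\begin{equation}\label{expo}
e^{-\gamma Z}\text{ has nonpositive drift whenever }Z\text{ has drift at least }c.
\end{equation}
Choose $\lambda>0$ with $ce^{\lambda c}\ge2$. Put $y=e^{-\gamma(z-C-d)}$ and
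\[
\chi(z)=\begin{cases}y^{-\lambda/\gamma}=e^{\lambda(z-C-d)}&\text{if }y\ge1,\\ 1+(\lambda/\gamma)(1-y)&\text{if }y\le1.\end{cases}
\]
This function is bounded, and it is convex and decreasing in $y$. At a good date with $|Z_t|\ge C$, Jensen's inequality and \eqref{expo} show that $\chi(Z)$ has nonnegative drift. At a good date with $|Z_t|<C$, both $Z_t$ and $Z_{t+1}$ lie on the first branch. The conditional mean of $\chi(Z_{t+1})$ is then at least $ce^{\lambda c}\chi(Z_t)\ge2\chi(Z_t)$, so the drift is at least $\chi(-C)$. Part 1 follows with $K=\sup\chi/\chi(-C)$.

For part 2, write $\chi(Z_t)$ as a martingale plus its accumulated drift. The accumulated drift is almost surely bounded below, so the martingale is bounded above. A martingale with bounded increments almost surely either converges or is unbounded in both directions \citep[Theorem 4.3.1]{durrett}. So it converges, the accumulated drift is bounded, and $|Z_t|<C$ only finitely often. The drift of $Z$ is thus eventually at least $c$, and the martingale strong law finishes the proof.
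\end{proof}

\begin{lemma}\label{lock}
Let the structure be regular, and suppose $D_{jk}>D_{jj}$ for all $k$ in a set $Q$. There is $C'$ with the following property. If $X_k-X_j\ge C'$ for all $k\in Q$ at date $T$, then with conditional probability at least $3/4$ these gaps stay at least $C$ up to and including the first date $t\ge T$ that is not $j$-pure, or forever if there is no such date.
\end{lemma}

\begin{proof}
By \eqref{expo}, for small $\gamma$ each $e^{-\gamma(X_k-X_j)}$, stopped at that date, is a nonnegative supermartingale. The maximal inequality bounds the probability of failure by $|Q|e^{-\gamma(C'-C)}$.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{ties}.}

\emph{Step 1: two-way ties are crossed quickly.} Call a block $[T,T+n)$ \emph{clear} if
\[
X_{\min}(T)\ge C+\Delta n\qquad\text{and}\qquad X_{\max}(T)-X_{\min}(T)\ge C+2\Delta n.
\]
Let $j-1$ attain the maximum at $T$. Throughout a clear block, $X_{\min}\ge C$ and $X_{j-1}-X_{\min}\ge C$. Put $Z=X_j-X_{j+1}$. A date with $Z\le-C$ is $j$-pure, and $Z$ has drift $\alpha_j>0$. A date with $Z\ge C$ is $(j+1)$-pure, and $Z$ has drift $\beta_{j+1}>0$. By (E) and Lemma \ref{walk}, the conditional expected number of impure dates in a clear block is at most a constant $K$, whatever its length.

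\emph{Step 2: the market escapes the three-way tie.} Choose weights $w_j\ge1$ with $w_{j+1}/w_{j-1}=\rho^{-1/3}\beta_j/\alpha_j$. This is possible because the three ratios multiply to one. Then
\[
c_1:=\min_j\,(w_{j-1}\beta_j-w_{j+1}\alpha_j)>0.
\]
Let $\bar w=\sum_kw_k$ and $V=\sum_kw_k(X_k-X_{\min})$. The increments of $V$ are bounded by $2\Delta\bar w$. If $J_t=j$, the increment of $V$ is at least that of $\sum_kw_k(X_k-X_j)$. So $V$ has drift at least $c_1$ at pure dates. By (E), at every date it rises by at least $c_0$ with probability at least $\nu$.

Fix $n$ with $c_1n-(c_1+2\Delta\bar w)K\ge1$. By Step 1, the expected rise of $V$ over a clear block of length $n$ is at least $1$. The block starting at $in$ is clear if $V(in)\ge\bar w(C+2\Delta n)$ and $X_{\min}(in)\ge C+\Delta n$. The second condition holds for all large $i$ by Lemma \ref{sep}. Over any block of length $n$, $V$ rises by at least $c_0$ with probability at least $\nu^n$. Lemma \ref{walk}, applied to $Z_i=V(in)$, gives $\liminf V(t)/t>0$. Since $V\le\bar w(X_{\max}-X_{\min})$, the first claim follows.

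\emph{Step 3: counting.} Both $X_{\min}$ and $X_{\max}-X_{\min}$ grow linearly, so the block $[i^2,(i+1)^2)$ is clear for all large $i$. Let $N_i$ be its number of impure dates. By Step 1, $\sum_ii^{-4/3}N_i\mathbf 1\{\text{block $i$ is clear}\}$ has finite expectation. Hence $\sum_ii^{-4/3}N_i<\infty$ almost surely, and $\sum_{i\le\sqrt t}N_i=O(t^{2/3})$. The martingale part of $X_k$ is $O(t^{2/3})$ by Azuma's inequality and the Borel--Cantelli lemma. These two bounds give \eqref{fluid}. \qed

\medskip\noindent\textbf{Proof for Lemma \ref{epochs}.}
Fix a path on which Lemma \ref{ties} holds. Call $T$ a \emph{$j$-handover} if $J_T\in\{j-1,j\}$ and $|X_{j-1}(T)-X_j(T)|\le2\Delta$. Every date at which the rival changes is a handover. There are arbitrarily late ones, because a permanent rival $j$ would give $X_{j+1}-X_j\to-\infty$ by \eqref{fluid}.

Let $T$ be a late $j$-handover and put $G=X_{j+1}(T)-X_{\min}(T)$. By Lemma \ref{ties} and bounded increments, $G/T$ is bounded above and away from zero. Let $T'\le\infty$ be the first later date with rival $j+1$. Then $T'-T\ge G/(2\Delta)\ge c'T$, for some $c'>0$ independent of $T$.

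On $[T,T')$ the rival is $j-1$ or $j$. So \eqref{fluid} gives
\[
X_{j-1}(t)-X_j(t)\ge\min(\alpha_{j-1},\beta_j)(t-T)-O(t^{2/3}).
\]
The rival can be $j-1$ only if the left side is nonpositive, which forces $t-T=O(T^{2/3})$. After these initial dates the rival is $j$ until $T'$. Using \eqref{fluid} again, for finite $t\in[T,T']$,
\begin{align*}
X_{j+1}(t)-X_j(t)&=G-\alpha_j(t-T)+O(t^{2/3}),\\
X_{j-1}(t)-X_j(t)&=\beta_j(t-T)+O(t^{2/3}),\\
X_{\min}(t)-X_{\min}(T)&=D_{jj}(t-T)+O(t^{2/3}).
\end{align*}
The first line shows that $T'$ is finite and $T'=O(T)$. The rival at $T'-1$ is $j$, so $T'$ is a $(j+1)$-handover. Write $G'=X_{j+2}(T')-X_{\min}(T')$. Since $j+2\equiv j-1$, the first two lines give
\[
T'-T=G/\alpha_j+O(T^{2/3}),\qquad G'=\beta_j(T'-T)+O(T^{2/3}).
\]

Iterate, numbering the dates so that $\tau_i$ is an $i$-handover. Then
\[
\frac{\tau_{i+2}-\tau_{i+1}}{\tau_{i+1}-\tau_i}=\frac{\beta_i}{\alpha_{i+1}}\Big(1+O(\tau_i^{-1/3})\Big).
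\]
The errors are summable because $\tau_{i+1}\ge(1+c')\tau_i$. So $(\tau_{i+1}-\tau_i)/u_i$ has a finite positive limit. \qed

\medskip\noindent\textbf{Proof for Proposition \ref{construct}.}

\emph{Step 1: weak signals.} We choose masses $m(s)>0$ with sum $1-\eta$ and scores $g_L,g_M,g_H$, and set
\[
f(s|\omega^*)=\frac{m(s)}{1-\eta},\qquad f(s|k)=f(s|\omega^*)\,(1+\delta g_k(s)).
\]
Then $\Pi_L=\Pi(-g_L)$, $\Pi_M=\Pi(g_M)$ and $\Pi_H=\Pi(g_H)$. Strict MLRP holds for small $\delta>0$ if $-g_L$, $g_M$ and $g_H-g_M$ are strictly increasing. Since $q_k(A)=q_*(A)+\delta g_k[A]$,
\[
D_{jk}=\frac{\delta^2}{2}I(\Pi_j,g_k)+O(\delta^3),\qquad\text{where }I(\Pi,g)=\sum_{A\in\Pi}\frac{g[A]^2}{q_*(A)}.
\]
It suffices to find regular scores that satisfy the required strict inequalities with $I$ in place of $D$. We then take $\delta$ small. All the requirements are open conditions on $f$.

\emph{Step 2: a family of scores.} Write $m_s=m(s)$. Put $m_5=\nu(1-\eta)$ and $P=1-\eta-m_5$, so that $P>m_5$. With $m_1\in(0,\min(\nu,P/4))$ to be chosen, let
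\[
m_1+m_2=m_3=P/4,\qquad m_4=P/2.
\]
For $i=1,2,3$, let $\Pi^i$ have sell cell $\{1,\dots,i\}$ and buy cell $\{5\}$. Under $q_*$, the buy cell has probability $q=\nu+m_5$. Put $R=1-q=P+2\nu$. The sell cells have probabilities
\[
x_1=\nu+m_1,\qquad x_2=\nu+P/4,\qquad x_3=R/2.
\]
Given parameters $(z_1,z_2,z_3)$, put $b_i=(1+z_i)/R$, and define a score by $g[\{1,\dots,i\}]=-b_ix_i$ and $g[\{5\}]=1$. Its values are
\begin{equation}\label{values}
\begin{gathered}
g(1)=-\frac{b_1x_1}{m_1},\qquad g(2)=-b_1+\frac{(b_1-b_2)x_2}{m_2},\\
g(3)=-b_2+\frac{2(z_2-z_3)}{P},\qquad g(4)=\frac{z_3-1}{P},\qquad g(5)=\frac1{m_5}.
\end{gathered}
\end{equation}
Completing the square gives
\[
I(\Pi^i,g)=\frac1q+b_i^2x_i+\frac{(1-b_ix_i)^2}{R-x_i}=c+w_iz_i^2,
\qquad c=\frac1q+\frac1R,\quad w_i=\frac{x_i}{R(R-x_i)}.
\]
Note that $w_1<w_2<w_3$.

\emph{Step 3: two base scores.} Take $1\le z<z'$ and put $b=(1+z)/R$. Let $g$ have $z_2=z_3=z$, with $z_1$ fixed by the requirement $g(1)=2g(2)$. Then
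\[
g(2)=-\frac{bx_2}{P/4+m_1}<-b=g(3)<0\le g(4),
\]
and $z_1\to-1$ as $m_1\to0$. Let $g'$ have parameters $(z',z',z'')$. Put
\[
I_i=I(\Pi^i,g),\qquad k_i=I(\Pi^i,g')/I_i,
\]
and define $z''>0$ by $k_3=k_1$. Explicitly, $(z'')^2=k_1z^2+(k_1-1)c/w_3$. We require
\begin{equation}\label{need}
\begin{gathered}
1<k_1<k_2,\qquad z''<z',\qquad I_1<I_2<I_3,\\
g'(3)<g'(4)<1/q,\qquad g(4)<1/q.
\end{gathered}
\end{equation}
All these quantities have limits as $m_1\to0$, so it is enough to check \eqref{need} in that limit. There
\[
k_1=\frac{c+w_1z'^2}{c+w_1}>1,\qquad k_2=\frac{c+w_2z'^2}{c+w_2z^2},
\]
and $I_1<I_2<I_3$ because $z\ge1$. We give two choices of $z$ and $z'$.

(a) For arbitrary $\eta$, take $z=1$ and $z'$ slightly above $1$. Then $k_1<k_2$, since $w_1<w_2$. Also $1<z''<z'$, since $z'^2=k_1+(k_1-1)c/w_1$ and $w_1<w_3$. As $z'\to1$, we have $g'(3)\to-2/R$ and $g'(4)\to0=g(4)$. So \eqref{need} holds.

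(b) For small $\eta$, take $z=\nu^{-3/4}$ and $z'=2z$. As $\eta\to0$,
\[
P,R\to1,\qquad c\sim\frac1q\sim\frac1{2\nu},\qquad w_1\sim\nu,\qquad w_2\to\frac13,\qquad w_3\to1.
\]
Hence $k_1\to1$, $k_2\to4$ and $z''\sim z$. By \eqref{values}, $g'(3)=o(z)$ and $g'(4)\sim g(4)\sim z=o(1/q)$. So \eqref{need} holds for small $\eta$. In addition,
\begin{equation}\label{extreme-info}
I_1=o(z^2),\qquad I_3\sim z^2,\qquad\sum_sm_sg(s)^2\sim z^2.
\end{equation}

Under \eqref{need}, both $g$ and $g'$ are strictly increasing. By \eqref{ab}, both have upper threshold $1/q$. The lower threshold of $g$ is $b$, and only signal $3$ lies on a threshold. The lower threshold of $g'$ is $(1+z')/R$, and only signal $2$ lies on a threshold.

\emph{Step 4: a direction separating $M$ from $H$.} For a score $h$, let $d_i$ be the derivative of $I(\Pi^i,g+\theta h)$ at $\theta=0$. First take
\[
h(s)=1-\frac{1-\eta}{m_1}\mathbf 1\{s=1\}.
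\]
With $\Pi^i=(S,N,B)$ and $\phi(A)=g[A]/q_*(A)$, we get
\[
d_i/2=m(N)\big(\phi(N)-\phi(S)\big)+m_5\big(\phi(B)-\phi(S)\big).
\]
For $i=2,3$, the value $\phi(S)=-b$ is smaller than both $\phi(N)$ and $\phi(B)$, so $d_i>0$. For $i=1$, as $m_1\to0$,
\[
d_1/2\longrightarrow-\frac{P}{P+\nu}+\frac{m_5}{m_5+\nu}<0.
\]
Fix $m_1$ so small that \eqref{need} and $d_1<0$ hold, and in case (b) so that the quantities in \eqref{extreme-info} are close to their limits. We also have $h(3)>h[\{1,2\}]/x_2$. Now perturb $h$ to a strictly increasing score, keeping this inequality and $d_1<0<d_2,d_3$.

By \eqref{ab}, for small $|\theta|$, signal $3$ lies in the sell cell of $g+\theta h$ exactly when $\theta h(3)<\theta h[\{1,2\}]/x_2$. So for small $\theta>0$,
\[
g_H=g+\theta h\qquad\text{and}\qquad g_M=g-\theta h
\]
are regular, with partitions $\Pi^2$ and $\Pi^3$ respectively. Both $g_M$ and $g_H-g_M$ are strictly increasing.

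\emph{Step 5: closing the cycle.} Lower the second parameter of $g'$ slightly. By \eqref{values}, $g'$ becomes regular with partition $\Pi^1$. It stays strictly increasing, and $k_3=k_1<k_2$ still holds. Next lower its third parameter slightly, so that $k_1-k_3$ is positive and as small as we wish. Put $g_L=-\kappa g'$, with $\kappa>0$ chosen so that
\[
I(\Pi^1,g_L)=I(\Pi^1,g_H)+\theta^2.
\]
Then $\kappa^2\to1/k_1$ as $\theta\to0$. Since $I$ is quadratic, $I(\Pi^i,g_H)-I(\Pi^i,g_M)=2\theta d_i$. For the order $L,H,M$, with $I$ in place of $D$,
\begin{align*}
\alpha_L&=\theta^2,&\beta_L&=2\theta|d_1|-\theta^2,\\
\alpha_H&=2\theta d_2,&\beta_H&=(k_2/k_1-1)I_2+O(\theta),\\
\alpha_M&=(1-k_3/k_1)I_3+O(\theta),&\beta_M&=2\theta d_3.
\end{align*}
All six are positive for small $\theta$. Label $L,H,M$ by $0,1,2$. As $\theta\to0$,
\[
\frac{u_1}{u_0}\to\frac{|d_1|}{d_2},\qquad
\frac{u_2}{u_1}\to\frac{(k_2-k_1)I_2}{(k_1-k_3)I_3},\qquad
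\frac{u_3}{u_2}\to\infty.
\]
So $\rho\to\infty$, and $\sigma^L=(1-\lambda)e_L+\lambda\sigma^M$ with
\[
\lambda=\frac{u_0+u_1+u_2}{u_1+u_2+u_3}\to0.
\]
Choosing $k_1-k_3$ small, and then $\theta$ small, gives $\sigma^M_M>1-\varepsilon$ and $\sigma^L_L>1-\varepsilon$. The diagonal entries for $L$ and $M$ tend to $I_1$ and $I_3$, and $I_1<I_3$.

It remains to compare these entries with $\rp$ in case (b). On the one hand,
\[
\rp\le(1-\eta)\KL\big(f(\cdot|\omega^*)\|f(\cdot|M)\big)=\frac{\delta^2}2\sum_sm_sg_M(s)^2+O(\delta^3).
\]
On the other hand, the log-sum inequality gives $\rp\ge\min_kD_{Mk}=D_{ML}$, and $D_{ML}/D_{MM}$ is close to $k_3/k_1$, hence close to one. By \eqref{extreme-info}, for small $\eta$ we obtain $D_{MM}>(1-\varepsilon)\rp$ and $D_{LL}<\varepsilon\rp$. \qed

\medskip\noindent\textbf{Proof for Proposition \ref{three}.}
If only $j$ is self-confirming, let $Z=X_k-X_j$. If both are, let $Z=|X_k-X_j|$. In either case the drift of $Z$ at pure dates is bounded below by a positive constant. By Lemma \ref{sep}, every late date with $|Z|\ge C$ is pure. So (E) and Lemma \ref{walk} give $Z\to\infty$. Increments are bounded, so the rival is eventually constant, and it is self-confirming. The martingale strong law gives part 1.

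For part 2, fix either alternative $j$. By (E), with positive probability $X_k-X_j$ reaches $C'$ within a number of dates that depends only on its initial value. If $\mu_0(\omega^*)$ is close enough to one, $X_j$ is then still at least $C+\log4$. Since $e^{-X_j}$ is a nonnegative martingale, $X_j$ stays at least $C$ forever with conditional probability at least $3/4$. By Lemma \ref{lock}, all later dates are $j$-pure with conditional probability at least $1/2$.

For part 3, use the scores $g_H$ and $g_L=-\kappa g'$ of the previous proof, but now with a fixed $\kappa^2\in(1/k_2,1/k_1)$. For small $\theta$,
\[
I(\Pi^1,g_L)<I(\Pi^1,g_H)<I(\Pi^2,g_H)<I(\Pi^2,g_L).
\]
Take $\delta$ small. \qed

\medskip\noindent\textbf{Proof for Lemma \ref{order}.}
By symmetry, assume $\omega^*<j<k$. Let $\Pi_j=(S,N,B)$ have thresholds $a,b$. The ratio $q_j(A)/q_*(A)=1+\psi_j[A]/q_*(A)$ equals $1-b$ on $S$ and $1+a$ on $B$, by \eqref{ab}. On $N$ it lies strictly between these values. So $\xi=q_*/q_j$ satisfies $\xi(S)>\xi(N)>\xi(B)$. Using $\log x\ge1-1/x$,
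\begin{align*}
D_{jk}-D_{jj}&=\sum_Aq_*(A)\log\frac{q_j(A)}{q_k(A)}\ \ge\ \sum_A\xi(A)\big(q_j(A)-q_k(A)\big)\\
&=\big(\xi(S)-\xi(N)\big)\big(q_j(S)-q_k(S)\big)+\big(\xi(N)-\xi(B)\big)\big(q_k(B)-q_j(B)\big).
\end{align*}
The set $S$ is a nonempty proper lower set and $B$ is a nonempty proper upper set. So both terms are positive by strict MLRP. \qed

\medskip\noindent\textbf{Proof for Proposition \ref{extreme}.}
By symmetry, let $\omega^*$ be the lowest value. Say that $k$ is \emph{in contention} if $X_k<X_{\min}+C$. For an alternative $j$ and a date $T$, let $E_{j,T}$ be the event that at least one of the following occurs:
\begin{enumerate}
\item[(i)] at some date $t\ge T$, either $X_{\min}<C$ or an alternative below $j$ is in contention;
\item[(ii)] all late dates are $j$-pure.
\end{enumerate}

Suppose that $j$ is in contention at a date $t\ge T$. By strict MLRP, a sale raises every $X_k-X_j$ with $k>j$ by an amount bounded away from zero. So a fixed number $n$ of consecutive sales makes all these gaps at least $C'$. Apply Lemmas \ref{order} and \ref{lock} with $Q=\{k:k>j\}$. A date that is not $j$-pure, although all these gaps are at least $C$, is an instance of (i). Hence $\Pr(E_{j,T}|H_t)\ge\frac34\nu^n$. By L\'evy's zero-one law, $E_{j,T}$ occurs almost surely on the event that $j$ is in contention infinitely often.

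On a given path, let $j$ be the lowest alternative that is in contention infinitely often. By Lemma \ref{sep}, (i) fails for large $T$. So (ii) holds, and $r_t\to D_{jj}$ by the martingale strong law. \qed

\end{document}
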